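# THE LEAST BEATABLE LEARNING ALGORITHM ON A LARGE INPUT SPACE: HEAD-TO-HEAD ODDS FOR BINARY OFF-TRAINING-SET ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whatever one learning algorithm gains over another in off-training-set (OTS) error on some targets, it loses on others. This paper defines the *odds against* an algorithm as the largest ratio, over all rivals, of the rival's greatest gain on any target to its greatest loss. It then asks which algorithm has the smallest odds. The setting is noise-free binary targets on n inputs, zero-one loss, and training sets of m distinct inputs. For m ≥ 2 the odds always exceed 1, so minimax superiority has cycles. For fixed m, algorithms whose odds stay bounded as n grows must agree, on arbitrarily large sets of inputs, with a threshold rule: guess 1 exactly when at least t training labels are 1. As n → ∞, the smallest odds attainable by any algorithm converge to a limit equal to $2^{m-\sqrt m+O(\log m)}$. The limit is attained by a threshold rule with t = √m + O(log m). For deterministic rules that see only the number of 1's, each place where one more 1 turns the guess to 0 costs a factor of order n. Finally, in choosing from a fixed number of data-independent hypotheses, cross-validation with fixed tie-breaking has bounded odds. Anti-cross-validation has odds at least proportional to the number of inputs on which the hypotheses disagree.

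*"A wise man, therefore, proportions his belief to the evidence."* - David Hume, An Enquiry Concerning Human Understanding, Section X.

## INTRODUCTION

The no-free-lunch (nfl) theorems of [Wolpert 1995] say that all learning algorithms have the same zero-one OTS error, averaged over targets. That paper points out a loophole. One algorithm may be much better than another on a few targets and only slightly worse on the rest, and so be "minimax superior" to it. The paper asks whether some algorithm is minimax superior to all others, and whether the relation has cycles.

We will see that for m ≥ 2 every algorithm is minimax inferior to some other. This raises a further question. How lopsided can the defeat be made, and which algorithm keeps it least lopsided? The question involves no prior, no hypothesis class and no restriction on the rival. Nonetheless it has a definite answer, and the answer is a form of induction by counting.

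Section 1 defines the odds against an algorithm and expresses them in terms of priors. Section 2 gives lower bounds for all algorithms. Section 3 shows that bounded odds force an algorithm to count. Section 4 contains the main result, theorem (5), which finds the best algorithm in the limit of large input spaces. Section 5 treats anti-inductive rules and anti-cross-validation. Section 6 lists open issues.

The odds are a ratio, and the gain and loss in it may both be tiny. No claim is made that an algorithm with small odds is the one to use in practice.

Head-to-head minimax distinctions are discussed in [Wolpert 1995] and, for search, in [Wolpert and Macready 1997]. Guarantees relative to a given model, which separate fitting from anti-fitting, are discussed in [Sterkenburg and Grünwald 2021]. A bound on the ratio of gains to losses is the "proper efficiency" of [Geoffrion 1968], and lemma (1) is a quantitative form of the duality found there. The closest relative of theorem (3) is the completeness of monotone rules in [Karlin and Rubin 1956]. That result assumes a one-parameter model, such as a coin of unknown bias, whereas here both targets and algorithms are arbitrary. Making a learner homogeneous by Ramsey's theorem follows [Alon et al. 2019]. For random guessing, lemma (1) reduces the odds to the largest atom of an (m+1)-wise independent distribution, whose order is known [Peled et al. 2011].

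## 1. HEAD-TO-HEAD ODDS

### i) The formalism

1) The input space X has n elements and the output space is {0, 1}. Targets, written φ or f, are functions from X to {0, 1}. There is no noise and the loss is zero-one. Throughout, 1 ≤ m < n and **k = m + 1**.

2) The training set d consists of m inputs with their labels. The inputs are drawn independently from an everywhere positive distribution π, conditioned on being distinct. (Repeats are treated in section 4.) The test input q is drawn from π restricted to the other inputs.

3) An algorithm A is given by the probability A(d, q) that it guesses 1. It *may guess* a label if it does so with positive probability. Its expected OTS error on φ is $C_A(\varphi)$.

4) The greatest gain of B over A is $G(B,A)=\max_\varphi\,[C_A(\varphi)-C_B(\varphi)]$. By the nfl theorems this is nonnegative. I take "B is minimax superior to A" to mean G(B, A) > G(A, B).

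5) The **odds against A**, written ω(A), are the least ω ≥ 0 such that G(B, A) ≤ ω G(A, B) for every algorithm B.

### ii) Odds and Bayes-optimality

For a nonnegative measure μ on targets, define its *bias*

$$b_\mu(d,q)=\int \mathbf 1[f\text{ agrees with }d]\,(2f(q)-1)\,d\mu(f).$$

Then ∫C_A dμ is a constant minus a positively weighted sum of the terms A(d, q) b_μ(d, q). So A is Bayes-optimal for μ exactly when

(1.1) b_μ(d, q) ≥ 0 wherever A may guess 1, and b_μ(d, q) ≤ 0 wherever A may guess 0.

Write δ_φ for the unit mass at φ, and |ν| for the total mass of ν. The uniform measure has zero bias, so adding a multiple of it does not affect (1.1).

**Lemma 1** ω(A) ≤ R if and only if, for every target φ, there is a nonnegative measure ν with |ν| = R such that A is Bayes-optimal for δ_φ + ν.

Proof. Put Δ_B = C_A − C_B. For each φ and B,

$$\min_{|\nu|=R}\Big[\Delta_B(\varphi)+\int\Delta_B\,d\nu\Big]=\Delta_B(\varphi)-R\,G(A,B).$$

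So ω(A) ≤ R says that for each φ, the maximum over B of this minimum is at most 0. The bracket is affine in B and in ν, and both range over polytopes. By the minimax theorem, this is equivalent to a single ν making the bracket at most 0 for all B. That is Bayes-optimality of A. QED.

So an algorithm has small odds if, whatever target one names, it is Bayes-optimal for a prior giving that target substantial weight. Four consequences will be used freely.

* ω(A) ≤ 2ⁿ − 1, by taking δ_φ + ν uniform.
* ω(A) does not depend on π. It depends only on which guesses A may make.
* Interchanging the two labels at any set of inputs does not change the odds.
* Restricting A to a subset of X with more than m elements does not increase the odds. To see this, take the marginal of ν.

### iii) Example

Let m = 1. The rule "copy the label you saw" has odds at most 2 for every n: let ν be unit masses on the two constant targets.

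Now let A guess the opposite of the label it saw, let B copy, and let π be uniform. If x is the mean of 2φ − 1 over X, then C_A(φ) − C_B(φ) = (nx² − 1)/(n − 1). So B gains 1 on constant targets and never loses more than 1/(n − 1). Therefore ω(A) ≥ n − 1.

## 2. EVERY ALGORITHM CAN BE BEATEN

Restrict A to k inputs, so that targets are the vertices of a k-cube. Each edge corresponds to a training set and a test input. Direct it toward a label that A may guess. Some vertex φ has at least k/2 outgoing edges. By (1.1), the head of each of them has at least as much mass as φ under δ_φ + ν. This establishes the following.

**Theorem 1** For every n > m and every algorithm, ω(A) ≥ (m + 1)/2.

**Corollary 1** For n > m ≥ 2, every algorithm is minimax inferior to some other. There is a finite cycle of (possibly randomized) algorithms, each minimax superior to the next.

Proof. The first claim says that ω(A) > 1. Hence the open sets {A : B is minimax superior to A} cover the compact set of all algorithms. Take a finite subcover, indexed by B₁, ..., B_N. Every B_i is inferior to some B_j, which gives a cycle. QED.

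For n = k, theorem (1) is tight to within a factor of 2. Let A guess the label that makes the total number of 1's even. For even φ take ν = 0, and for odd φ put unit masses on its k neighbors. This gives ω(A) ≤ k. However a modestly larger input space already makes the odds exponential.

**Theorem 2** For n ≥ 400m and every algorithm, ω(A) ≥ (6/5)ᵐ/4.

Proof. For each labelled m-set S and each q ∉ S, fix a label that A may guess. Draw φ uniformly. For each S, the number of q at which the fixed label is wrong is binomial with parameters n − m and 1/2. By Hoeffding's inequality it is below 2(n − m)/5 with probability at most $e^{-(n-m)/50}$. Since $(en/m)^m e^{-(n-m)/50}<1$, some φ has at least 2(n − m)/5 such q for every S.

Let A be Bayes-optimal for μ = δ_φ + ν, and let j(f) be the Hamming distance from f to φ. At each such q, at least half of the mass that agrees with φ on S disagrees with φ at q. Sum over q and average over S, to get

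$$\int \frac{\binom{n-j}{m}}{\binom nm}\Big(\frac{j}{n-m}-\frac15\Big)\,d\mu\ \ge\ 0 .$$

The atom δ_φ contributes −1/5. The integrand is positive only when (n − m)/5 < j ≤ n − m, and there it is at most (4/5)(1 − j/n)ᵐ ≤ (4/5)(5/6)ᵐ. So |ν| ≥ (6/5)ᵐ/4. QED.

## 3. BOUNDED ODDS FORCE COUNTING

### i) Homogeneous algorithms

For 0 ≤ t ≤ k, the **threshold rule** T_t guesses 1 if at least t training labels are 1, and guesses 0 otherwise. So T₀ and T_k are constant. For odd m, $T_{k/2}$ is majority vote.

Order X arbitrarily. The *type* of a k-subset records the following, for each position of q in the subset and each labelling of the other m inputs: the labels that A may guess for some ordering of that training set. Call A *homogeneous* if all k-subsets have the same type τ. Its odds then depend only on τ and n, and are nondecreasing in n. Write ω_∞(τ) for their limit, which may be infinite.

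A *w-monomial* is a product of w factors chosen from {u, v} and m − w factors chosen from {1 − u, 1 − v}. The following lemma is proven in appendix A.

**Lemma 2** Suppose ω_∞(τ) ≤ R < ∞. Then there is a nonnegative measure ν of mass R on pairs (u, v) ∈ [0, 1]² for which μ = δ_{(1,0)} + ν has the following property. If τ may guess 1 on some training set with w 1's, then for every w-monomial M,

(3.1) ∫ M (2u − 1) dμ ≥ 0 and ∫ M (2v − 1) dμ ≥ 0.

If τ may guess 0 on some training set with w 1's, the reverse inequalities hold.

Intuitively, u and v are the frequencies of 1's on the inputs where φ = 1 and φ = 0 respectively. The point (1, 0) is φ itself.

Assume ω_∞(τ) is finite, and suppose that τ allows both guesses for the same w. Then (3.1) holds with equality, so ∫M(u − v) dμ = 0 for all w-monomials M. Let M₀ be $u^w(1-v)^{m-w}$ with one factor deleted. Restore that factor once using u and once using v, and subtract. This gives ∫M₀(u − v)² dμ = 0. That is impossible, since the integrand is nonnegative and equals 1 at (1, 0). So the guess is a deterministic function of w.

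Next suppose the guess is 1 at w and 0 at w + 1. Take $M_0=u^w(1-v)^{m-1-w}$. Lemma (2) gives

∫M₀(1 − u)(2u − 1) dμ ≥ 0 ≥ ∫M₀ u(2u − 1) dμ.

Hence ∫M₀(2u − 1)² dμ ≤ 0, which is impossible for the same reason. So only threshold rules can have finite ω_∞.

### ii) Arbitrary algorithms

**Theorem 3** For all m, R and ℓ > m there is an n₀ with the following property. If ω(A) ≤ R, then every set of n₀ inputs contains ℓ inputs on which A is a threshold rule.

Proof. There are finitely many types. So we can choose N ≥ ℓ such that every type other than a threshold rule has odds greater than R on N inputs. By Ramsey's theorem, any large enough set contains N inputs on which A is homogeneous. The odds of that restriction are at most R. QED.

**Example 1:** Let A vote among the κ nearest neighbors of q, where κ < m is odd and ties in distance are broken without regard to labels. Given the inputs and the tie-breaking, its guess is a nonconstant function of the labels that ignores one of them. No threshold rule is like that. So its odds tend to infinity with n, whatever the metric.

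**Example 2:** Suppose that flipping all training labels flips the guess of A. The only threshold rule with this symmetry is majority vote with m odd. So for odd m, bounded odds force such an algorithm to be majority vote on large subsets. For even m, its odds must tend to infinity with n.

One can not replace the subsets in theorem (3) by all of X, since relabelling some of the inputs preserves the odds.

## 4. THE LEAST BEATABLE ALGORITHM

### i) The best threshold

Flipping all labels turns T_t into $T_{k-t}$, so it suffices to treat t ≤ k/2. The following is proven in appendix B.

**Theorem 4** For 0 ≤ t ≤ k/2, put γ = min(t, m/t), with γ = 0 when t = 0. Then

$$\frac{2^{m-\gamma}}{11m^2}\ \le\ \omega_\infty(T_t)\ \le\ 200\,m^3\,2^{m-\gamma}.$$

**Theorem 5** For training sets of m distinct inputs, with the infimum taken over all learning algorithms,

$$\lim_{n\to\infty}\ \inf_A\ \omega(A)\ =\ \min_t\ \omega_\infty(T_t)\ =\ 2^{\,m-\sqrt m+O(\log m)}.$$

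The first equality is exact for every m. Every minimizing t ≤ k/2 satisfies t = √m + O(log m).

Proof. Let R = min_t ω_∞(T_t). The infimum is at most R for every n. Fix ℓ. By theorem (3), for large n the infimum is at least the smallest odds of a threshold rule on ℓ inputs. That quantity tends to R as ℓ grows, which gives the first equality.

We always have γ ≤ √m, and t = ⌊√m⌋ gives γ > √m − 1. So theorem (4) gives the second equality. It also shows that for a minimizer, both t and m/t are at least √m − O(log m). QED.

Majority vote has γ < 2. By example 2, for odd m it is optimal in the limit among algorithms that treat the two labels alike. Yet the best lopsided rule has odds smaller by a factor of $2^{\sqrt m+O(\log m)}$.

Here is the intuition for the square root. When the data agree with φ and contain t 1's, the prior must overrule φ where φ = 0. It can do so using targets that keep the 1's of φ and randomize its 0's. Such targets fit the data with probability about $2^{t-m}$ rather than $2^{-m}$, so a larger t is cheaper. However these targets must in turn be overruled when the data contain t − 1 1's. That takes targets whose frequency of 1's is about $2^{-t}$, and those fit the data with probability about $2^{-t^2}$. The saving is affordable until t² reaches m.

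### ii) Training sets with repeats

[Wolpert 1995] asks whether it matters if one conditions on the size of the training set or on its number of distinct inputs. Here it does. Let ω′ denote the odds when the m inputs are independent draws from π, with repeats allowed. Lemma (1) holds with the same proof, but (1.1) now applies to more training sets. So ω′ ≥ ω, and all lower bounds in this paper carry over.

**Theorem 6** For every n > m, 2ᵐ − 1 ≤ inf_A ω′(A) ≤ 33m²2ᵐ.

Proof. Take distinct inputs x₁, ..., x_k. For j = 1, ..., m, let $\varphi(x_{j+1})$ be the opposite of a label that A may guess from a training set whose distinct inputs are x₁, ..., x_j. By (1.1), each step at least halves the mass agreeing with φ. So 1 ≤ 2⁻ᵐ(1 + |ν|).

For the upper bound, let the distinct inputs carry w 1's and w′ 0's, and guess 1 exactly when w ≥ w′. Put

(4.1) ε = 1/(2m), z = (1 + ε)/2, ρ = (1 + ε)/(1 − ε) ≤ 3.

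Let Π(z) be the distribution under which labels are independently 1 with probability z. Take ν = 12m²2ᵐ[√ρ Π(z) + Π(1 − z)]. Its bias is $12m^22^m\varepsilon L\,(\rho^{w-w'+1/2}-1)$, where L ≥ 2⁻ᵐ/2 is the probability of the observed labels under Π(1 − z). The last factor has the sign of the guess, and magnitude at least $1-\rho^{-1/2}\ge 2\varepsilon/3$. So the bias has magnitude at least 1, and adding δ_φ can not reverse it. QED.

The lower bound here relies on training sets in which nearly all examples coincide. For uniform π and n ≫ m such sets are extremely rare, which is the reason for excluding them elsewhere in this paper.

## 5. ANTI-INDUCTION AND ANTI-CROSS-VALIDATION

### i) The price of each anti-inductive step

A *counting rule* guesses 1 with a probability σ(w) that depends only on the number w of 1's in the training set. A *descent* is a w with σ(w) = 1 and σ(w + 1) = 0. The following is proven in appendix C.

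**Theorem 7** Fix m, and let the implied constants depend on m.

a) A deterministic counting rule with D descents has odds Θ(nᴰ).

b) A counting rule with 0 < σ(w) < 1 for some w has odds $\Theta(n^{\lfloor k/2\rfloor})$. No algorithm has odds of larger order.

So for odd m, majority vote has bounded odds, minority vote has odds of order n, and random guessing has odds of order $n^{k/2}$. For even m, merely breaking ties with a coin makes majority vote as beatable, in order of growth, as random guessing.

### ii) Choosing among fixed hypotheses

Let h₁, ..., h_K be functions from X to {0, 1} that do not depend on the data. For such candidates, cross-validation error is training error. Cross-validation guesses with the h_i that makes the fewest training errors, with ties going to the lowest index. Anti-cross-validation guesses with one that makes the most.

**Theorem 8** For all n and all h₁, ..., h_K, the odds against cross-validation are at most $2\cdot4^{K(m+1)}$. The odds against anti-cross-validation are at least cN/2ᴷ, where N is the number of inputs on which the h_i are not unanimous, and c > 0 depends only on m.

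Proof. Put η = 3⁻ᴷ. Let P_i be the law of h_i with each label independently flipped with probability η/(1 + η). Take

$$\nu=4(1+\eta)^m\,3^{K(m+1)}\sum_{i=1}^K 3^{-i}P_i .$$

Suppose h_i makes a_i training errors. Then the ith term contributes a bias toward h_i(q) of size

$$4\cdot 3^{K(m+1)-Ka_i-i}\,(1-\eta)/(1+\eta)\ \ge\ 2 .$$

The exponents are distinct, and the largest belongs to the selected hypothesis. The other terms together are less than half as large as that one. So the net bias toward the guess is at least 1. Finally, $|\nu|\le 2(3^K+1)^m3^K\le 2\cdot4^{K(m+1)}$.

For the second claim, at least N/2ᴷ of the N inputs share the same vector (h₁(x), ..., h_K(x)). On these inputs every hypothesis is constant, and both constants occur. So anti-cross-validation guesses 1 after m 0's and guesses 0 after m 1's. Now apply the lower bound of appendix C(ii) with D = 1, w₁ = 0 and w₂ = m. (If there are only boundedly many such inputs, use ω ≥ 1.) QED.

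## 6. CONCLUSIONS AND FUTURE WORK

Averaging over targets makes all algorithms equal, but head-to-head odds order them without any assumption about the target. For binary labels and large input spaces, bounded odds force a threshold rule on large sets of inputs, and for training sets without repeats the best threshold is near √m. Some open issues are:

1) Find how large n must be in theorem (5). The proof uses Ramsey's theorem and compactness, and gives no useful bound. Theorem (2) holds for n linear in m, but with a smaller base.

2) Determine the polynomial factors in theorem (4).

3) Find the least beatable algorithm for more than two labels, or with noise.

4) Require the rival's gain to exceed a fixed amount, and find how the best algorithm changes.

## APPENDIX A. PROOF OF LEMMA (2)

Take X = {1, ..., 2N} with φ = 1010...10. Lemma (1) gives a measure ν_N of mass R. Under ν_N/R, consider the random pairs Z_i = (f(2i − 1), f(2i)).

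Fix J, and color increasing tuples of indices by their joint laws, suitably rounded. By Ramsey's theorem, for large N there are J indices among which any two increasing subsequences of equal length have laws within 1/J of each other. Renumber these indices 1, ..., J. Let J → ∞ along a subsequence on which all finite-dimensional laws converge. The limit is an infinite sequence Z₁, Z₂, ... whose law is unchanged by passing to a subsequence.

By the theorem of de Finetti and Ryll-Nardzewski [Kallenberg 2005, theorem 1.1], such a sequence is a mixture of iid sequences. In each component of the mixture, let u and v be the probabilities that the first and second entries of Z₁ equal 1. Let ν be R times the law of (u, v).

Suppose τ may guess 1 for some position of q and some labelling with w 1's. Take any k pairs in increasing order, and choose either member of each. The k chosen inputs have type τ, so (1.1) applies to them. This is a weak linear inequality in the joint law of the k pairs, so it holds in the limit.

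In the limit, each training input contributes a factor u or 1 − u if it is a first member, and v or 1 − v if it is a second member. The test input contributes 2u − 1 or 2v − 1. The atom δ_φ contributes the same product evaluated at (1, 0). Since the choice of members is free, we obtain all of (3.1). The case of guessing 0 is the same. QED.

## APPENDIX B. PROOF OF THEOREM (4)

### i) The lower bound

Let R = ω_∞(T_t), which we may assume finite, and take ν and μ from lemma (2). Apply (3.1) to $u^t(1-v)^{m-t}(2v-1)$. This function equals −1 at (1, 0), and is everywhere at most $2^{t-m}$. So $R\ge 2^{m-t}$, which settles the case t ≤ √m.

Now assume t > √m. Put s = k − t, so that s ≥ t ≥ 2, and put $g(x)=x^t(1-x)^s$. Define

$$F(u,v)=(2v-1)\,u^t\sum_{j=0}^{s-1}(1-u)^j(1-v)^{s-1-j}\ +\ (1-2u)(1-v)^s\sum_{i=0}^{t-1}u^{t-1-i}v^i .$$

The first part involves t-monomials, for which T_t guesses 1. The second involves (t − 1)-monomials, for which it guesses 0. So ∫F dμ ≥ 0. Since F(1, 0) = −2,

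(B.1) ∫F dν ≥ 2.

Summing the two geometric series gives, for u ≠ v,

$$F(u,v)=-2u^t(1-v)^s+2g(v)-(2v-1)\,\frac{g(u)-g(v)}{u-v}.$$

With a = s/t ≥ 1, the function $g^{1/t}(x)=x(1-x)^a$ has derivative $(1-x)^a-ax(1-x)^{a-1}$. Both terms lie in [0, 1], so the function is 1-Lipschitz. Put $\Gamma=\max(g(u),g(v))^{1/t}\le1$. Then $|g(u)-g(v)|\le t\,\Gamma^{t-1}|u-v|$. Therefore, using continuity on the diagonal,

(B.2) $F\le(t+2)\Gamma^{t-1}\le k\,\Gamma^{t-1}$.

Next we bound ∫g(u) dν. By (3.1), the function $u^t(1-u)^{s-1}(2u-1)$ has nonnegative μ-integral, and it vanishes at the atom. So

$$\int g(u)\,d\nu\ \le\ \int u^t(1-u)^{s-1}\,\big[(1-u)+k(2u-1)\big]\,d\nu .$$

The bracket is at most k, and is positive only if u > (1 − 1/k)/2. In that range the factor before it is at most e2⁻ᵐ. For s > t this follows by writing it as $(u(1-u))^t(1-u)^{s-1-t}$. For s = t it is at most $4^{1-t}=2\cdot2^{-m}$.

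Hence ∫g(u) dν ≤ ek2⁻ᵐR. The same argument applies to v, so ∫Γᵗ dν ≤ 2ek2⁻ᵐR. Now (B.1), (B.2) and Hölder's inequality give

$$2\ \le\ k\,R^{1/t}\,(2ek\,2^{-m}R)^{1-1/t}\ \le\ 2ek^2\,2^{-m+m/t}R .$$

Since ek² ≤ 11m², the lower bound follows.

### ii) The upper bound

Fix n and φ, and use the notation of (4.1). Under Π(z) or Π(1 − z), any m labels have probability between 2⁻ᵐ/2 and 2·2⁻ᵐ.

**Case 1: $2^\gamma<20m$.** Let L₊ and L₋ be the probabilities, under Π(z) and Π(1 − z), of a given labelling with t 1's. Take

$$\nu=2m^2\big[\rho^{1/2}\,\Pi(z)/L_+\ +\ \rho^{-1/2}\,\Pi(1-z)/L_-\big].$$

On a training set with w 1's, its bias is $2m^2\varepsilon(\rho^x-\rho^{-x})$, where x = w − t + 1/2. This has the sign of the guess of T_t. Its magnitude is at least 2m²ε ln ρ ≥ 4m²ε² = 1. So T_t is Bayes-optimal for δ_φ + ν, and $|\nu|\le10m^22^m\le200m^32^{m-\gamma}$.

**Case 2: $2^\gamma\ge20m$.** Put

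$$\theta=2^{-\gamma},\qquad \Lambda=2^\gamma/(20m)\ge1,\qquad \lambda=\Lambda^{1/t},\qquad W=4m2^m/\Lambda .$$

Since γ ≤ t, we have (λz)ᵗ ≤ (1 + ε)ᵗ/(20m) ≤ 1. So we can let Π′ make the labels independent, equal to 1 with probability λz where φ = 1 and with probability z where φ = 0. Take

$$\nu=W\,\Pi'+W\,\Pi(z)+(\theta^{-t}/\Lambda)\,\Pi(\theta).$$

Consider a training set with w 1's, and let L be the probability of its labels under Π(z). Then WLε ≥ 1/Λ and WL ≤ 8m/Λ. The probability of the labels under Π′ is at most λʷL, with equality if they agree with φ. The first two terms of ν always have nonnegative bias. The third has bias

$$-(\theta^{w-t}/\Lambda)(1-\theta)^{m-w}(1-2\theta).$$

Suppose w ≥ t. The third term has bias at least −1/Λ, and the second has bias at least 1/Λ. The atom matters only if the data agree with φ. In that case the first term has bias at least WλʷLε ≥ 1. So the total bias is nonnegative.

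Suppose w < t. The atom and the first two terms contribute at most 1 + 8m + 8m ≤ 17m. The third term has magnitude at least 20m(1 − (m + 2)θ) ≥ 17m. So the total bias is nonpositive.

Therefore T_t is Bayes-optimal for δ_φ + ν. Since γt ≤ m,

$$|\nu|=(8m2^m+2^{\gamma t})/\Lambda\ \le\ 180m^22^{m-\gamma}.$$

QED.

## APPENDIX C. PROOF OF THEOREM (7)

All constants here depend only on m. Since 1 ≤ ω < 2ⁿ, we may assume n is large.

### i) A bound on symmetric means

For y₁, ..., y_N ∈ [−1, 1], let e_i be the average of the products of i of them with distinct indices. For fixed j and N ≥ 2j,

(C.1) $e_{2j}\ge -O(N^{-j})$.

By multilinearity it suffices to take each y_i = ±1. Then $Ne_1e_i=(N-i)e_{i+1}+ie_{i-1}$. So the quantities $H_i=N^{i/2}e_i$ obey

$$H_{i+1}=\tfrac{N}{N-i}\,(H_1H_i-iH_{i-1}).$$

By induction, $H_{2j}$ is a polynomial of degree 2j in H₁. Its leading coefficient is at least 1, and all its coefficients are bounded independently of N. Such polynomials are uniformly bounded below, which gives (C.1).

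### ii) The lower bound in (a)

Let D ≥ 1, and take π uniform. There are w₁ < ... < w_{2D} at which A guesses 1, 0, 1, 0, ... in turn. Nothing else about A is used in this subsection. Put

$$c_i=1\Big/\prod_{l\ne i}(w_l-w_i),\qquad P(y)=\sum_i c_i\,y^{w_i}.$$

The signs of the c_i alternate, starting with +. Up to a common sign they are the coefficients of a divided difference of order 2D − 1, so $P=(1-y)^{2D-1}Q$ for a polynomial Q of degree at most k − 2D. Multiplying a polynomial by 1 − y adds at least one sign change to its coefficients, as in the proof of Descartes' rule. Since P has only 2D − 1 sign changes, all coefficients of Q are nonnegative.

Let B reverse the guess of A at w_i with probability $\kappa|c_i|/\binom m{w_i}$, for a small constant κ > 0. For a target f, define a linear map U_f on polynomials of degree at most k as follows: U_f(yʷ) is the probability that k random distinct inputs show a given labelling with w 1's. Then

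$$C_A(f)-C_B(f)=-\kappa\,U_f\big((y-1)P\big)=\kappa\,U_f\big((y-1)^{2D}Q\big).$$

Now $U_f(y^a(y-1)^{2D})$ is the expectation of a product of two factors. One is the indicator that the first k − 2D inputs show a given labelling with a 1's. The other is the product of 2f − 1 over the last 2D inputs.

Conditioning on the first k − 2D inputs and using (C.1), this expectation is at least −O(n⁻ᴰ) for every f. For a target with ⌊n/4⌋ 1's, it tends to $(1/4)^a(3/4)^{k-2D-a}4^{-D}>0$. So B gains a positive constant on one target, and loses O(n⁻ᴰ) at worst. Hence ω(A) is at least a constant times nᴰ.

### iii) The upper bound in (a)

Extend σ by σ(−1) = 0 and σ(m + 1) = 1. It then changes value at exactly 2D + 1 half-integers. The functions 2ʷ, 2⁻ʷ and the polynomials of degree less than 2D span a space of dimension 2D + 2. So a nonzero member Ψ of this space vanishes at all those half-integers.

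A nonzero sum $\sum_i p_i(w)e^{a_iw}$, with polynomials p_i and distinct real a_i, has fewer than Σ(1 + deg p_i) real zeros counted with multiplicity. (This follows from Rolle's theorem by induction.) So our zeros are simple, there are no others, and both exponentials occur in Ψ. After rescaling,

$$\Psi(w)=\alpha2^w-\beta2^{-w}+p(w),\qquad \alpha,\beta>0,\quad \deg p<2D,$$

with Ψ(w) ≥ 1 where σ(w) = 1 and Ψ(w) ≤ −1 where σ(w) = 0. It suffices to find a nonnegative measure of mass O(nᴰ) whose bias is Ψ(w). Constant multiples of Π(2/3) and Π(1/3) supply the two exponential terms.

For the polynomial term, write $\chi_T(f)=\prod_{x\in T}(2f(x)-1)$. A measure with $\int\chi_T=r_{|T|}$ for 1 ≤ |T| ≤ k has bias

$$2^{-m}\sum_{j=0}^m r_{j+1}K_j(w).$$

Here K_j(w) is the sum of χ_T over the j-subsets of the training set, a Krawtchouk polynomial of degree exactly j. So we get bias p(w) from suitable constants r₁, ..., r_{2D}, with the other r_j equal to zero.

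Such a measure exists by a duality argument of the kind used in [O'Donnell and Zhao 2018]. For functions g of degree at most k on the uniform cube, $\|g\|_2\le e^k\|g\|_1$ [O'Donnell 2014, theorem 9.22]. So by the Cauchy-Schwarz inequality, the functional $g\mapsto\sum_{T\ne\emptyset}\hat g(T)\,r_{|T|}$ is bounded on these functions by $cn^D\|g\|_1$. By the Hahn-Banach theorem it equals E(ψg) for some ψ with |ψ| ≤ cnᴰ. The measure with density cnᴰ + ψ is nonnegative, has mass cnᴰ, and has the required moments.

### iv) Part (b)

Suppose 0 < σ(w) < 1, and put j = ⌊k/2⌋. Form N = ⌊n/2⌋ disjoint pairs (x_i, x_i′), and let φ(x_i) = 1 and φ(x_i′) = 0. Put y_i = f(x_i) − f(x_i′).

If A is Bayes-optimal for μ = δ_φ + ν, then b_μ vanishes on all training sets with w 1's. Place the m training inputs and q in k different pairs, and take the alternating sum over the two choices in each pair. For even k, this shows that every product of 2j distinct y_i has μ-integral zero.

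For odd k, keep one training input x fixed, chosen so that its label agrees with φ, and alternate over the rest. We get the same conclusion for the other N − 1 pairs, with an extra factor 1[f(x) = φ(x)] in the integrand.

Now average over the choice of pairs. The atom contributes 1, and by (C.1) the integrand is at least −O(n⁻ʲ) for every target. So |ν| is at least a constant times nʲ.

Conversely, there is a distribution on {0, 1}ⁿ, supported on O(nʲ) points, under which every k coordinates are uniform [Alon et al. 1986]. Translate it modulo 2 so that its heaviest point is φ, and scale it so that φ has mass 1. Its mass is O(nʲ) and its bias is identically zero, so every algorithm is Bayes-optimal for it. QED.
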